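# Rate-Optimal Algorithms for CMDPs with Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic constrained Markov decision processes (CMDPs) in which an adversary chooses the transition kernel, as well as the loss and constraint functions, in each of $K$ episodes. The learner sees only its own trajectory. It competes with the Markov policy of least worst-case loss among those that are safe in the worst case. This setting covers safe play against an opponent with hidden actions, and robust CMDPs with an unknown uncertainty set. Previous $\widetilde O(\sqrt K)$ bounds that are polynomial in the horizon either allow no constraint or require observing the opponent. We give a polynomial-time algorithm with $\widetilde O(\sqrt K)$ regret and violation for one constraint, without Slater's condition. A second, inefficient algorithm handles $m$ constraints with regret and violation $\widetilde O(H^2S\sqrt{mAK})$, where $H$, $S$ and $A$ are the horizon and the numbers of states and actions. Both algorithms use an exponential Lyapunov function with an adaptive dual regularizer. The main challenge is to learn worst-case values while the dual variable moves. We also show that hard constraint violation can be forced to grow linearly.

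## 1 Introduction

Safe reinforcement learning asks an agent to minimize a loss while keeping an expected cost within a budget. Its standard model is the CMDP (Altman, 1999), for which $\widetilde O(\sqrt K)$ regret and violation are attainable in a fixed environment (Efroni et al., 2020).

One line of work lets the losses and constraints change adversarially. Yu, Wei and Lee (2026) obtained $\widetilde O(\sqrt K)$ guarantees in this setting for linear CMDPs, without Slater's condition. Their dual update subtracts a regularizer that cancels the dependence of the primal regret on the dual variable. However, their transition kernel is fixed. This excludes an agent whose movement is affected by other agents.

A second line of work lets an unobserved opponent control the transitions. Tian et al. (2021) obtained $\widetilde O(K^{2/3})$ regret against the minimax value. Appel and Kosoy (2025) reached $\widetilde O(\sqrt K)$ for turn-based games, and Liu et al. (2026b) did so for simultaneous moves. These results concern a single objective, so they give no safety guarantee.

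It is natural to ask whether a constraint can be enforced at the same rate under adversarial transitions. Yu et al. (2021) treat vector-valued Markov games, but they observe the opponent's actions and use them to estimate the game. To our knowledge, the question has been open when those actions are hidden. We answer it affirmatively.

**Main Contributions.** Our results are listed below and in Table 1.

- For one constraint, we give a polynomial-time algorithm with regret and violation $\widetilde O(H^4S^{5/2}\sqrt{AK})$ (Theorem 1). It needs no Slater condition, variation budget or knowledge of the adversary's options.
- For $m$ constraints, we obtain $\widetilde O(H^2S\sqrt{mAK})$ without a running time guarantee (Theorem 7). This is linear in the number of states, like the unconstrained bound of Liu et al. (2026b).
- The order $\sqrt K$ is optimal for both metrics, and violation without cancellation cannot be made sublinear (Proposition 9).

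**Table 1.** Comparison of algorithms. The first row competes with the best fixed policy in hindsight. The others use worst-case benchmarks.

| Algorithm | Transitions | Constraints | Rate |
|---|---|---|---|
| Yu, Wei and Lee (2026) | Fixed, linear | One | $\sqrt K$ |
| Yu et al. (2021) | Observed opponent | Target set | $\sqrt K$ |
| Tian et al. (2021) | Hidden opponent | None | $K^{2/3}$ |
| Appel and Kosoy (2025) | Hidden opponent, turn-based | None | $\sqrt K$ |
| Liu et al. (2026b) | Hidden opponent | None | $\sqrt K$ |
| **Theorem 1** | Hidden opponent | One | $\sqrt K$ |
| **Theorem 7** | Hidden opponent | $m$ | $\sqrt{mK}$ |

## 2 Problem Setting

**Notation.** Let $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. The notation $\widetilde O$ hides logarithms of $S,A,H,K,m,1/\delta$. A *node* is a pair $x=(h,s)$ of a step and a state, and there are $N=SH$ nodes.

**CMDPs with Adversarial Transitions.** There are $S$ states, $A\ge2$ actions and a threshold $b\in[0,H]^m$. Every episode starts at $x_1=(1,s_1)$.

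In episode $k$, the learner chooses a Markov policy $\pi^k$. The adversary knows the past and $\pi^k$. It chooses kernels $\mathbb P_h^k$, mean losses $f_h^k(s,a)\in[0,1]$ and mean costs $g_h^k(s,a)\in[0,1]^m$.

At step $h$, the learner observes only the next state, a loss $F_{k,h}\in[0,1]$ and a cost $G_{k,h}\in[0,1]^m$ with these conditional means. Let $F_k=\sum_hF_{k,h}$ and $G_k=\sum_hG_{k,h}$. Let $V_f^k$ and $V_g^k$ be their expectations given both players' choices.

For $\ell\in\{f,g_1,\dots,g_m\}$, the worst-case value of a randomized Markov policy $\pi$ is defined by $\bar V^\pi_{\ell,H+1}=0$ and
$$\bar V^\pi_{\ell,h}(s)=\max_{k\in[K]}\sum_a\pi_h(a|s)\Big(\ell_h^k(s,a)+\sum_{s'}\mathbb P_h^k(s'|s,a)\bar V^\pi_{\ell,h+1}(s')\Big).\tag{1}$$
Let $\pi^\star$ minimize $\bar V^\pi_{f,1}(s_1)$ subject to $\bar V^\pi_{g_i,1}(s_1)\le b_i$ for all $i$, and call the minimum $\mathrm{OPT}$. We assume that a feasible policy exists, but require no margin. The performance metrics are
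$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_f^k-\mathrm{OPT}),\qquad \mathrm{Violation}(K)=\max_{i\in[m]}\sum_{k=1}^K(V_{g_i}^k-b_i).$$

*Remark.* This is the constrained analogue of the empirical Nash-value regret of Liu et al. (2026a). For a stationary adversary, it is the usual CMDP regret. If the adversary is the opponent in a Markov game, or picks from an $s$-rectangular uncertainty set, then $\mathrm{OPT}$ is at most the worst-case loss of any robustly safe Markov policy. Regret against the best policy in hindsight is $\Omega(\min\{\sqrt{2^HK},K\})$ even without constraints (Tian et al., 2021, Theorem 1).

## 3 Difficulty and Our Approach

A primal-dual method gives its primal learner the loss $f+Y_kg$, where the dual variable $Y_k$ changes in every episode. A minimax-value guarantee for one fixed loss does not cover this. One could round a bounded $Y_k$ to $M$ values and run a separate $\sqrt K$-regret learner for each. The resulting bound has order $K/M+\sqrt{MK}$, which is at best $K^{2/3}$. Moreover, without Slater's condition there is no constant bound on $Y_k$.

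We address the second issue with the idea of Yu, Wei and Lee (2026). The primal regret may grow with the size of $Y_k$, and we subtract a matching amount in the dual update.

For the first issue, note that the combined value $\bar V_f^{\pi^\star}+Y\bar V_g^{\pi^\star}$ at each node is a *line* in $Y$. We estimate it from below, and raise the estimate when the observed losses exceed it by more than a bandit regret bound. For $\sqrt K$ regret we allow only a few raises, so a raise may jump over the true line. Such an error then corrupts the tests at earlier steps.

However, the deepest node in error has uncorrupted tests, so its true line meets its last jump. We do not know which node this is. We therefore double the weights of the lines in the last jump at *every* node, and restart. This makes progress provided that all these jumps together have small weight. To ensure this, we divide the range of $Y$ into intervals within which few weighted pairs of lines cross. Two lines cross at most once, so $O(N^2)$ intervals suffice, independently of $K$.

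## 4 Algorithm

Throughout, let
$$\epsilon=1/\lceil\sqrt K\rceil,\qquad b^+=b+H\epsilon\mathbf 1,\qquad \iota=\ln\big(8(m+1)AHK^2/\delta\big).$$
Let $\Theta_h$ be the set of affine functions $Y\mapsto\theta_0+\sum_{i=1}^m\theta_iY_i$ with all coefficients in $\{0,\epsilon,\dots,H-h+1\}$. In particular, $\Theta_{H+1}=\{0\}$.

### 4.1 Description of the Algorithm

Algorithm 1 keeps one primal learner for each *scale* $\rho\in\{1,2,4,\dots\}$, created when first needed.

> **Algorithm 1 (dual update).**
> **Input:** a coefficient $C$.
> **Initialization:** $\gamma=\frac1{24}\min\{1/(H\sqrt K),1/C\}$, $\Phi(z)=e^{\gamma z}-1$, $Z_1=0\in\mathbb R^m$.
>
> For $k=1,\dots,K$:
> 1. Set $Y_{k,i}=\Phi'(Z_{k,i})$. Let $\rho_k$ be the least scale with $\rho_k\ge\|Y_k\|_1$, and let $n_k=|\{t\le k:\rho_t=\rho_k\}|$.
> 2. Give $Y_k$ to learner $\rho_k$, and let it play and observe the episode.
> 3. Set $R_k=48\gamma H^2+4C/\sqrt{n_k}$ and $Z_{k+1}=Z_k+G_k-b^+-R_k\mathbf 1$.

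We now describe the learner at scale $\rho$ for $m=1$. Its parameters are
$$I=16N,\quad E=\lceil6N\ln|\Theta_1|\rceil,\quad \beta=16H\sqrt A\,\iota,\quad C_0=2\beta\sqrt{512N^4EH}.$$

**Slabs and Ladders.** Each node $x=(h,s)$ keeps a counter $c_x(\theta)$ for every line $\theta\in\Theta_h$. Let $\omega_x$ be the distribution proportional to $2^{c_x(\theta)}$.

Define a measure $\kappa_x$ on $(0,\rho)$ as follows. Every unordered pair of distinct lines that meet at a point of $(0,\rho)$ puts mass $\omega_x(\theta)\omega_x(\theta')$ on that point. Let $\kappa=\sum_x\kappa_x$.

Starting from $l=0$, let $r$ be the least point with $\kappa((l,r])>1/(64N)$, or let $r=\rho$ if there is none. We call $J=[l,r]$ a *slab*, and continue from $r$ until reaching $\rho$.

For $i\in[I]$, the *rung* $L^i_{x,J}$ is the affine function whose value at each endpoint $y$ of $J$ is the quantile
$$\min\{v:\ \omega_x(\theta(y)\le v)\ge i/I\}.$$
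These rungs form the *ladder* of $(x,J)$. For $Y\in J$,
$$0\le L^1_{x,J}(Y)\le\dots\le L^I_{x,J}(Y)=(H-h+1)(1+Y).$$
With $L^0_{x,J}\equiv-1$, the lines that meet the $i$-th jump are
$$B^i_{x,J}=\{\theta\in\Theta_h:\ \theta>L^{i-1}_{x,J}\text{ somewhere on }J,\ \text{and }\theta<L^i_{x,J}\text{ somewhere on }J\}.$$

**Testing a Target.** Algorithm 2 tests a guess $\tau$ for $\mathrm{OPT}$. It runs in *epochs*, and within an epoch each pair $(x,J)$ runs in *stages*.

> **Algorithm 2 (trial with target $\tau$ at scale $\rho$).**
> *Starting a stage* at $(x,J)$ means creating a fresh Exp3-IX learner (Appendix B) and setting its statistics $n=D=0$.
> *Starting an epoch* means rebuilding all slabs and ladders, and then setting $i(x,J)=1$ and starting a stage at every $(x,J)$.
>
> Set all counters to zero and start an epoch. On receiving $Y\in[0,\rho]$:
> 1. Let $J$ be the leftmost slab containing $Y$. Set $\hat V_x=L^{i(x,J)}_{x,J}(Y)$ for all nodes, and $\hat V_{(H+1,s)}=0$.
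> 2. If $\hat V_{x_1}>\tau+Yb^+$, add one to $c_x(\theta)$ for all $x$ and all $\theta\in B^{i(x,J)}_{x,J}$. On the $E$-th such update, **reject** $\tau$ and stop. On earlier updates, start a new epoch and return to Line 1.
> 3. Play the episode, using the Exp3-IX learner of $(x,J)$ at node $x$.
> 4. At each visited node $x=(h,s_h)$, let $X=F_{k,h}+YG_{k,h}+\hat V_{(h+1,s_{h+1})}$. Feed the loss $X/(2\rho H)$ to its learner, add one to $n$, and add $X-\hat V_x$ to $D$. If $D>\rho\beta\sqrt n$, increase $i(x,J)$ by one and start a new stage.

Since $X\le(H-h+1)(1+Y)$, the losses fed to Exp3-IX lie in $[0,1]$, and no index exceeds $I$.

**Searching for the Target.** The primal learner keeps a lower bound $u$ and a phase $p$, both initially zero. It runs a fresh trial with $\tau=u+\rho C_02^{-p}$ for $4^p$ of its own episodes.

- If the trial completes these episodes, the learner increases $p$ by one.
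- If the trial rejects, the learner sets $u\leftarrow\tau$ and $p\leftarrow0$, and passes the pending $Y$ to the new trial.

A trial with $p=0$ never rejects, because its target exceeds $2\rho H$. Each episode therefore triggers $O(E)$ rebuilds. Each rebuild involves $N|\Theta_1|^2=O(NH^4K^2)$ pairs of lines, so the total number of arithmetic operations is polynomial in $S,A,H,K$.

### 4.2 Main Result

**Theorem 1.** *Let $m=1$ and $\delta\in(0,1)$. Run Algorithm 1 with the primal learner above and $C=264C_0$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K),\ \mathrm{Violation}(K)\le\widetilde O\big(H^4S^{5/2}\sqrt{AK}\big).$$

**Comparison.** The term $4C/\sqrt{n_k}$ in $R_k$ is a scale-wise version of the regularizer of Yu, Wei and Lee (2026), which is proportional to $Y_k/(\sum_{t\le k}Y_t^2)^{1/2}$. The primal learners are different. Theirs estimates a fixed kernel, whereas ours estimates no kernel.

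## 5 Analysis

The key relation, whose form follows Yu, Wei and Lee (2026), is
$$\sum_{t=1}^k(F_t-\tau^\star)+\sum_{i=1}^m\Phi(Z_{k+1,i})\le C\sqrt K\qquad\text{for all }k\in[K].\tag{2}$$
Here $\tau^\star$ is a rounded version of $\mathrm{OPT}$, provided by the next lemma. All proofs for this section are in Appendix C.

**Lemma 2.** *There are functions $w_{h,s}\in\Theta_h$ and a number $0\le\tau^\star\le\min\{H,\mathrm{OPT}+H\epsilon\}$ with the following properties. For all $Y\ge0$, we have $w_{x_1}(Y)\le\tau^\star+Y^\top b^+$. For all $Y\geq 0$ and all $k,h,s$,*
$$\sum_a\pi_h^\star(a|s)\Big(f_h^k(s,a)+Y^\top g_h^k(s,a)+\sum_{s'}\mathbb P_h^k(s'|s,a)w_{h+1,s'}(Y)\Big)\le w_{h,s}(Y).\tag{3}$$

Let $n_\rho(k)$ count the episodes $t\le k$ at scale $\rho$. The guarantee we need from the primal learners is
$$\sum_{t\le k:\,\rho_t=\rho}\big(F_t-\tau^\star+Y_t^\top(G_t-b^+)\big)\le\rho C\sqrt{n_\rho(k)}\qquad\text{for all }k,\rho.\tag{4}$$
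The regularizer cancels the right-hand side at every scale other than $\rho=1$.

**Lemma 3.** *Suppose that (4) holds, and let $\Gamma=m+HK+C\sqrt K$. Then (2) holds, and for every $i\in[m]$,*
$$\sum_{k=1}^K(G_{k,i}-b_i^+)\le24(H\sqrt K+C)\ln\Gamma+2H\sqrt K+8C\sqrt{K\log_2(4\Gamma)}.$$

It remains to establish (4) for $m=1$. The first ingredient says that the lines doubled in Line 2 have small total weight.

**Lemma 4.** *There are at most $32N^2$ slabs. For every slab $J$ and all indices $i_x\in[I]$, we have $\sum_x\omega_x(B^{i_x}_{x,J})\le1/2$.*

The second ingredient says that a trial nearly meets its target, and rejects only targets that are too low. The good event $\mathcal E_g$ is defined in Appendix B and has probability at least $1-\delta/2$.

**Lemma 5.** *(a) Over the first $t$ episodes of any trial,*
$$\sum_k\big(F_k-\tau+Y_k(G_k-b^+)\big)\le\rho C_0\sqrt t.$$
*(b) On $\mathcal E_g$, no trial with $\tau\ge\tau^\star$ rejects.*

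The search may reject many targets. However, while $u$ is far below $\tau^\star$, the completed trials earn negative regret that pays for the rejected ones.

**Lemma 6.** *On $\mathcal E_g$, inequality (4) holds with $C=264C_0$.*

## 6 Extension to Multiple Constraints

For general $m$, we keep Algorithm 1 and replace its primal learner. The new learner maintains joint weights over the values at two consecutive steps. It can then separate a node's own error from the error inherited from the next step.

The learner at scale $\rho$ restarts on blocks of $T=1,2,4,\dots$ of its own episodes. In this section and in the proof of Lemma 8, all functions in $\Theta_h$ are divided by $2\rho H$.

A *candidate* for step $h$ is a tuple $u=(\theta_{h,s},\alpha_s,\theta_{h+1,s})_{s}$, where $\theta_{h,s}\in\Theta_h$, $\theta_{h+1,s}\in\Theta_{h+1}$ and $\alpha_s$ is an action. Let $\mathcal U_h$ be the set of candidates, and set
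$$\Lambda=2S\ln(A|\Theta_1|^2)+\iota,\qquad\eta=\sqrt{\Lambda/(SAT)},\qquad\lambda=11\eta A.$$

> **Algorithm 3 (one block).** Every candidate has a score, initially zero. Let $\omega_h(u)\propto\exp(\eta\,\mathrm{score}(u))$ on $\mathcal U_h$. On receiving $Y$:
> 1. Set $v_{H+1}=0$. For $h=H,\dots,1$ and each $s$, let $v_h(s)$ be the largest number in $[0,(H-h+1)/H]$ such that $\mathbb E_{\omega_h}[e_{h,s}]\le\lambda$, where
> $$e_{h,s}(u)=[v_h(s)-\theta_{h,s}(Y)-\Delta_{h+1}(u)]_+,\qquad \Delta_{h+1}(u)=\max_{s'}[v_{h+1}(s')-\theta_{h+1,s'}(Y)]_+.$$
> Call $(h,s)$ *active* if $\mathbb E_{\omega_h}[e_{h,s}]=\lambda$.
> 2. At an active node, let $p(a)=\omega_h(e_{h,s}>0,\ \alpha_s=a)$ and $p=\sum_ap(a)$. Play $a$ with probability $p(a)/p$. At other nodes, play uniformly.
> 3. For each $h$, let $(s,a)$ be the visited pair and let $X_h=(F_{k,h}+Y^\top G_{k,h})/(2\rho H)+v_{h+1}(s_{h+1})$. Add to the score of each $u\in\mathcal U_h$ the quantity
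> $$\xi(u)=\max_{s'}e_{h,s'}(u)+\mathbb 1\{(h,s)\text{ active},\ e_{h,s}(u)>0\}\left(\frac{v_h(s)-e_{h,s}(u)}{p}-\frac{\mathbb 1\{\alpha_s=a\}X_h}{p(a)+\eta}\right).$$

Let $e_h^\star$ be the value of $\max_se_{h,s}$ when the candidate's functions are those of Lemma 2.

**Lemma 8.** *With probability at least $1-\delta/2$, for every $h$ and every prefix of every block,*
$$\sum\big(X_h-v_h(s_h)+e_h^\star\big)\le15\sqrt{\Lambda SAT}+4\iota.$$

**Theorem 7.** *Let $m\ge1$ and $\delta\in(0,1)$. Run Algorithm 1 with this primal learner and $C=133H^2\sqrt{\Lambda SA\iota}$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K),\ \mathrm{Violation}(K)\le\widetilde O\big(H^2S\sqrt{mAK}\big).$$

Regret of order $\sqrt K$ is already unavoidable in bandits (Auer et al., 2002). The next result gives the corresponding limits for violation.

**Proposition 9.** *Let $H=S=m=1$.*

*(a) If an algorithm has expected regret at most $K/2$ on every instance, then its expected violation is at least $\sqrt K/32$ on some instance.*

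*(b) For every algorithm, some instance has $\mathbb E\sum_k[V_g^k-b]_+\ge K/16$.*

## 7 Conclusion

We showed that CMDPs with adversarial transitions admit $\widetilde O(\sqrt K)$ regret and violation from trajectory observations alone, without Slater's condition. For one constraint, this is possible in polynomial time.

Our optimality claim concerns only $K$. It remains open to attain the bound of Theorem 7 in time polynomial in all parameters. It also remains open to compete with history-dependent policies at a cost polynomial in $H$.

## Appendix A: Related Work

**Constraints in Changing Environments.** Mannor et al. (2009) study constraints against an opponent in repeated games with a single state. Non-stationary CMDPs allow changing kernels, but the guarantees require a small total variation (Ding and Lavaei, 2023). Kitamura et al. (2025) study policy identification in robust CMDPs with a given uncertainty set.

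**Origins of the Techniques.** The exponential Lyapunov function is used by Sinha and Vaze (2024). The adaptive dual regularizer is due to Yu, Lee and Lee (2026), and Yu, Wei and Lee (2026) brought it to CMDPs.

Running a bandit learner at each node in stages follows V-learning (Tian et al., 2021; Mao et al., 2022). The doubling argument is the iterative reweighting of Clarkson (1995). The slabs and ladders form a weighted cutting of a line arrangement (Chazelle and Friedman, 1990).

In Algorithm 3, the scores are related to the prediction market of Appel and Kosoy (2025). Liu et al. (2026b) also maintain candidate predictions of future losses. The first term of $\xi$ resembles the optimism term of Zhang (2022), and the last is the implicit exploration estimator analyzed by Neu (2015).

## Appendix B: Good Event

We use Theorem 1 of Neu (2015). Run Exp3-IX with learning rate $\sqrt{\ln A/(At)}$ in round $t$, and with implicit exploration parameter equal to half of this rate. Fix $n$ and $\delta'$. Against adaptively chosen losses in $[0,1]^A$, its regret after $n$ rounds is, with probability at least $1-\delta'$, at most
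$$4\sqrt{An\ln A}+\big(2\sqrt{An/\ln A}+1\big)\ln(2/\delta').$$

For the $j$-th visit of a stage in Algorithm 2, let $X_j$ be the value in Line 4. Let $\bar X_j(a)$ be its conditional mean under action $a$. Define $\mathcal E_g$ as the event that, in every stage and after every number $n$ of visits,
$$\sum_{j\le n}X_j\le\min_a\sum_{j\le n}\bar X_j(a)+\rho\beta\sqrt n.\tag{5}$$
This event does not involve $\pi^\star$, so $\pi^\star$ may depend on the whole interaction.

We show that $\Pr(\mathcal E_g)\ge1-\delta/2$. Identify a stage by the episode and step of its first visit, and extend it by zero losses after it ends. We may suppose that each visit draws an outcome for every action and reveals only the chosen one.

Fix a stage and $n\le K$. Apply Neu's bound with $\delta'=2e^{-\iota}$. By the Azuma–Hoeffding inequality, the normalized total of each action exceeds the sum of its conditional means by at most $\sqrt{n\iota/2}$, except with probability $e^{-\iota}$.

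The two bounds sum to at most $8\sqrt{An}\,\iota$. Multiplying by $2\rho H$ gives (5). The total failure probability is at most $(A+2)HK^2e^{-\iota}\le\delta/2$.

## Appendix C: Deferred Proofs for Section 5 and Theorem 1

**Proof of Lemma 2.** Run recursion (1) for $\pi^\star$, rounding up to a multiple of $\epsilon$ after each step. Call the result $W_{\ell,h}$. Integers are multiples of $\epsilon$, so backward induction gives
$$0\le W_{\ell,h}\le H-h+1,\qquad W_{\ell,h}\le\bar V^{\pi^\star}_{\ell,h}+(H-h+1)\epsilon.$$
Set $w_{h,s}(Y)=W_{f,h}(s)+\sum_iY_iW_{g_i,h}(s)$ and $\tau^\star=W_{f,1}(s_1)$. Feasibility of $\pi^\star$ gives the bound on $w_{x_1}$. Each $W_{\ell,h}$ is at least its one-step backup in every episode. Summing these inequalities with weights $1,Y_1,\dots,Y_m$ gives (3). ∎

**Proof of Lemma 3.** Let $d=G_{k,i}-b_i^+$. We have $|d|\le2H$, $48\gamma H^2\le2H$ and $\gamma C\le1/24$. Hence
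$$\gamma(d-R_k)^2\le3\gamma\big(4H^2+4H^2+16C^2/n_k\big)\le24\gamma H^2+2C/\sqrt{n_k}=R_k/2.$$
Since $\gamma(d-R_k)\le1$, and $e^z\le1+z+z^2$ for $z\le1$,
$$\Phi(Z_{k+1,i})-\Phi(Z_{k,i})\le Y_{k,i}(G_{k,i}-b_i^+-R_k/2).$$
Sum over $i$ and over episodes, and add (4) over all scales. This gives
$$\sum_{t\le k}(F_t-\tau^\star)+\sum_i\Phi(Z_{k+1,i})\le\sum_\rho\rho C\sqrt{n_\rho(k)}-\frac12\sum_{t\le k}\|Y_t\|_1R_t.$$
At a scale $\rho\ge2$, we have $\|Y_t\|_1>\rho/2$. The episodes of that scale therefore contribute at least
$$\rho C\sum_{j\le n_\rho(k)}j^{-1/2}\ge\rho C\sqrt{n_\rho(k)}$$
to the subtracted term. Only the scale $\rho=1$ remains, which proves (2).

Since $F_t-\tau^\star\ge-H$, relation (2) gives $\sum_ie^{\gamma Z_{k,i}}\le\Gamma$ for all $k\le K+1$. Thus $Z_{K+1,i}\le\gamma^{-1}\ln\Gamma$ and $\|Y_k\|_1\le\Gamma$. In particular, at most $\log_2(4\Gamma)$ scales are used. By the Cauchy–Schwarz inequality,
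$$\sum_kR_k\le2H\sqrt K+8C\sum_\rho\sqrt{n_\rho(K)}\le2H\sqrt K+8C\sqrt{K\log_2(4\Gamma)}.$$
The identity $\sum_k(G_{k,i}-b_i^+)=Z_{K+1,i}+\sum_kR_k$ completes the proof. ∎

**Proof of Lemma 4.** Distinct lines meet at most once, so $\kappa$ has total mass at most $N/2$. Every slab except the last uses mass greater than $1/(64N)$. Hence there are at most $32N^2$ slabs. By construction, the interior $J^\circ$ of each slab has $\kappa(J^\circ)\le1/(64N)$.

Fix $x$, $J$ and $i$. For endpoints $y,y'$ of $J$, possibly equal, define
$$P=\{\theta:\theta(y)\le L^{i-1}_{x,J}(y)\},\qquad Q=\{\theta:\theta(y')<L^i_{x,J}(y')\}.$$
An affine function that is positive somewhere on $J$ is positive at an endpoint. Thus $B^i_{x,J}$ is the union of the four sets $Q\setminus P$.

The definition of the quantiles gives $\omega_x(P)\ge(i-1)/I$ and $\omega_x(Q)\le i/I$. So $\omega_x(Q\setminus P)\le\omega_x(P\setminus Q)+1/I$, and consequently
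$$\omega_x(Q\setminus P)\le1/I+\sqrt{\omega_x(Q\setminus P)\,\omega_x(P\setminus Q)}.$$

If $\theta\in Q\setminus P$ and $\theta'\in P\setminus Q$, then $\theta(y)>\theta'(y)$ and $\theta(y')<\theta'(y')$. When $y=y'$ this is impossible, so the product under the root is zero. When $y\ne y'$, the two lines cross in $J^\circ$, so the product is at most $\kappa_x(J^\circ)$. Therefore
$$\sum_x\omega_x(B^{i_x}_{x,J})\le\frac{4N}{I}+2\sum_x\sqrt{\kappa_x(J^\circ)}\le\frac14+2\sqrt{N\kappa(J^\circ)}\le\frac12.\qquad∎$$

**Proof of Lemma 5.** (a) The increments of $D$ in one episode telescope to $F_k+Y_kG_k-\hat V_{x_1}$. An episode is played only when $\hat V_{x_1}\le\tau+Y_kb^+$. The sum in the lemma is therefore at most the sum, over all stages, of their latest values of $D$.

A stage with $n\ge1$ visits has
$$D\le\rho\beta\sqrt{n-1}+2\rho H\le2\rho\beta\sqrt n.$$
There are at most $E\cdot32N^2\cdot N\cdot I=512N^4E$ stages, and they have $Ht$ visits in total. The Cauchy–Schwarz inequality gives the bound $\rho C_0\sqrt t$.

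(b) We first show that every update in Line 2 increases $c_x(w_x)$ for some node $x$. At such an update,
$$\hat V_{x_1}>\tau+Yb^+\ge w_{x_1}(Y).$$
So some node has a current rung that exceeds its line $w_x$ somewhere on the current slab $J$. Among these nodes, choose $x=(h,s)$ with $h$ largest, and let $i=i(x,J)$. If $i=1$, then $w_x\in B^1_{x,J}$.

Suppose that $i>1$. By the choice of $h$, the current rung of every node $x'$ at step $h+1$ is at most $w_{x'}$ throughout $J$. Rungs only rise within an epoch, so this held during the entire epoch. For $h=H$, the next-step estimates and lines are all zero.

Consider the stage of $(x,J)$ with index $i-1$ in this epoch. Let its dual values be $Y_{(1)},\dots,Y_{(n)}\in J$. By (3),
$$\sum_a\pi_h^\star(a|s)\bar X_j(a)\le w_x(Y_{(j)})\qquad\text{for every }j\le n.$$
The stage ended with $D>\rho\beta\sqrt n$. Together with (5), this gives
$$\sum_jL^{i-1}_{x,J}(Y_{(j)})<\sum_jX_j-\rho\beta\sqrt n\le\sum_jw_x(Y_{(j)}).$$
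Thus $w_x>L^{i-1}_{x,J}$ somewhere on $J$, and so $w_x\in B^i_{x,J}$.

Now let $\Psi=\prod_x\sum_\theta2^{c_x(\theta)}$. Initially $\Psi\le|\Theta_1|^N$. By Lemma 4, each update multiplies $\Psi$ by
$$\prod_x\big(1+\omega_x(B^{i(x,J)}_{x,J})\big)\le e^{1/2}.$$
After $r$ updates, we therefore have
$$2^r\le\prod_x2^{c_x(w_x)}\le\Psi\le|\Theta_1|^Ne^{r/2}.$$
Since $\ln2-1/2>1/6$, it follows that $r<6N\ln|\Theta_1|\le E$. The trial never rejects. ∎

**Proof of Lemma 6.** Fix a scale $\rho$, let $c=\rho C_0$, and consider the first $n\ge1$ episodes of its learner. By Lemma 5(b), we always have $u\le\tau^\star$. Call a maximal run of trials with the same $u$ a *cycle*.

By Lemma 5(a), phase $j$ contributes at most $c2^j+4^jc2^{-j}=2c2^j$ to $\sum(F_k-u+Y_k(G_k-b^+))$. A cycle whose last phase is $p$ thus contributes at most $4c2^p$ to this sum.

A cycle that ends in rejection has $p\ge1$ and contains at least $4^{p-1}$ episodes. Hence $2^p\le2\sqrt n$, and its contribution to the left-hand side of (4) is at most
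$$4c2^p-(\tau^\star-u)4^{p-1}.$$
This is positive only if $\tau^\star-u<16c2^{-p}$. The rejection raises $u$ by $c2^{-p}$, so for each $p$ at most 16 such cycles contribute positively.

The unfinished cycle contributes at most $8c\sqrt n$. The total is at most
$$\sum_{p:\,2^p\le2\sqrt n}64c2^p+8c\sqrt n\le264c\sqrt n.\qquad∎$$

**Proof of Theorem 1.** On $\mathcal E_g$, Lemmas 6 and 3 apply. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, each of $\sum_k(V_f^k-F_k)$ and $\sum_k(V_{g_i}^k-G_{k,i})$ is at most $H\sqrt{K\iota}$.

Using (2), $\Phi\ge-1$ and $KH\epsilon\le H\sqrt K$, we obtain
$$\mathrm{Regret}(K)\le C\sqrt K+m+H\sqrt{K\iota}+H\sqrt K.\tag{6}$$
Likewise, $\mathrm{Violation}(K)$ exceeds the bound of Lemma 3 by at most $H\sqrt{K\iota}+H\sqrt K$. Finally, $C=\widetilde O(H^{3/2}N^{5/2}\sqrt A)$ and $N=SH$. ∎

## Appendix D: Deferred Proofs for Section 6

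**Proof of Lemma 8.** Fix a block and a step $h$. Write $v=v_h(s_h)$ and $X=X_h$, and let $\bar X(a)$ be the conditional mean of $X$ under action $a$.

The quantities $v$, $X$ and $e_{h,s}$ lie in $[0,1]$. At an active node, this implies $p\ge\lambda$. At an inactive node, continuity implies $v=(H-h+1)/H\ge X$. If $\eta>1$, no node is active, and the sum is at most $T\le\sqrt{\Lambda SAT}$. We may therefore assume $\eta\le1$.

Define the potential
$$\Omega=\frac1\eta\ln\Big(\frac1{|\mathcal U_h|}\sum_ue^{\eta\,\mathrm{score}(u)}\Big),$$
which is initially zero.

*Upper bound on $\Omega$.* At an active node, $\xi\le1+1/p\le2/\lambda$. At an inactive node, $\xi\le1$. In both cases $\eta\xi\le1$, so $\Omega$ increases by at most $\mathbb E_{\omega_h}[\xi]+\eta\mathbb E_{\omega_h}[\xi^2]$.

At an active node, let $\zeta=\eta/(p(a)+\eta)\in[0,1]$, where $a$ is the action played. Since $\mathbb E_{\omega_h}[e_{h,s}]=\lambda$,
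$$\mathbb E_{\omega_h}[\xi]\le S\lambda+v-\lambda/p-X+\zeta,\qquad \mathbb E_{\omega_h}[\xi^2]\le3(1+1/p+\zeta/\eta).$$
As $\lambda-3\eta\ge8\eta A$, the increase is at most
$$14\eta SA+v-X+4(\zeta-2\eta A/p).$$
At an inactive node, the increase is at most $S\lambda+\eta\le14\eta SA+v-X$.

Given the history up to an active node, we have $\mathbb E[\zeta]\le\eta A/p$. Since $e^z\le1+2z$ on $[0,1]$, it follows that $\mathbb E[e^\zeta]\le e^{2\eta A/p}$. By Ville's inequality, except with probability $e^{-\iota}$, the sum of $\zeta-2\eta A/p$ over active visits never exceeds $\iota$. Hence, for every prefix,
$$\Omega\le14\eta SAT+\sum(v-X)+4\iota.\tag{7}$$

*Lower bound on $\Omega$.* Fix $u\in\mathcal U_h$. Let $\chi$ indicate that the visited node $(h,s)$ is active and that $e_{h,s}(u)>0$. Terms multiplied by $\chi$ are read as zero when $\chi=0$. When $\chi=1$, we have $p(\alpha_s)>0$, because $\omega_h$ has full support.

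Let $\zeta_u=\eta\chi\mathbb 1\{\alpha_s=a\}X/(p(a)+\eta)$. Using $X\le1$ and $z/(1+z)\le\ln(1+z)$,
$$e^{\zeta_u}\le1+\eta\chi\mathbb 1\{\alpha_s=a\}X/p(a),\qquad\text{so}\qquad\mathbb E[e^{\zeta_u}]\le\exp\big(\eta\chi\bar X(\alpha_s)/p\big).$$
Apply Ville's inequality and a union bound over $\mathcal U_h$. Except with probability $e^{-\iota}$, every candidate and every prefix satisfy
$$\mathrm{score}(u)\ge\sum\max_{s'}e_{h,s'}(u)+\sum\frac\chi p\big(v-e_{h,s}(u)-\bar X(\alpha_s)\big)-\frac{\ln|\mathcal U_h|+\iota}\eta.\tag{8}$$

Now restrict to the candidates whose functions are $w$. For these, $\chi$ and $e_{h,s}$ do not depend on the actions $\alpha$. When $\chi=1$, inequality (3) gives
$$v-e_{h,s}(u)=w_{h,s}(Y)+\Delta_{h+1}(u)\ge\sum_a\pi_h^\star(a|s)\bar X(a).$$
Average (8) over independent draws $\alpha_s\sim\pi_h^\star(\cdot|s)$. The middle sum has nonnegative average, so some candidate has score at least $\sum e_h^\star-(\ln|\mathcal U_h|+\iota)/\eta$. Since $\Lambda\ge2\ln|\mathcal U_h|+\iota$,
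$$\Omega\ge\sum e_h^\star-\Lambda/\eta.$$

Combining this with (7) and the choice of $\eta$ gives the claimed bound. A block is identified by its first episode, so the total failure probability is at most $2HKe^{-\iota}\le\delta/2$. ∎

**Proof of Theorem 7.** In one episode, and in normalized units, let $\Delta_h^\star=\max_s[v_h(s)-w_{h,s}(Y)]_+$. The definition of $e_{h,s}$ gives $\Delta_h^\star\le\Delta_{h+1}^\star+e_h^\star$. Hence
$$v_1(s_1)-w_{x_1}(Y)\le\sum_he_h^\star.$$
By telescoping, we also have
$$\sum_h(X_h-v_h(s_h))=\frac{F_k+Y^\top G_k}{2\rho H}-v_1(s_1).$$
Sum Lemma 8 over $h$ and undo the normalization. Every prefix of a block then satisfies
$$\sum\big(F_k+Y_k^\top G_k-w_{x_1}(Y_k)\big)\le2\rho H^2\big(15\sqrt{\Lambda SAT}+4\iota\big)\le38\rho H^2\sqrt{\Lambda SAT\iota}.$$

The blocks begun within a learner's first $n$ episodes satisfy $\sum\sqrt T\le3.5\sqrt n$. By Lemma 2, inequality (4) holds with the stated $C$, which is $\widetilde O(H^2S\sqrt{mA})$.

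Lemma 3 and the concentration step in the proof of Theorem 1 now give both bounds. The term $m$ in (6) is at most $\sqrt{mK}$ when $m\le K$. When $m>K$, the theorem follows from the trivial bound $HK$. ∎

**Proof of Proposition 9.** Let $b=1/2$.

(a) This is the standard two-point argument. Action 1 has loss 1 and cost $1/2$. Action 2 has loss 0 and a Bernoulli cost, whose mean is $1/2$ in the first instance and $1/2+1/(8\sqrt K)$ in the second. Both instances are feasible.

The KL divergence between the two interactions is at most $1/16$, so their total variation distance is below $1/4$ by Pinsker's inequality. In the first instance, the regret bound forces at least $K/2$ expected plays of action 2. In the second, there are then at least $K/4$ expected plays of action 2. The expected violation is at least $\sqrt K/32$.

(b) Let $f=0$, and draw independent fair bits $\sigma_k,\sigma_k'$ in every episode. There are three actions. The first instance has $g^k=(\sigma_k,1-\sigma_k,\sigma_k')$, and the second has $g^k=(\sigma_k,\sigma_k',1-\sigma_k)$. The policies $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$ are feasible in the respective instances.

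In both instances, every observation is a fresh fair bit, so $\pi^k$ has the same law. Given $\pi^k=\pi$, the expected values of $[V_g^k-b]_+$ are $d_1/4$ and $d_2/4$, where
$$d_1=\max\{|\pi_1-\pi_2|,\pi_3\},\qquad d_2=\max\{|\pi_1-\pi_3|,\pi_2\}.$$
We have $\pi_1\le d_1+d_2$, $\pi_2\le d_2$ and $\pi_3\le d_1$, so $d_1+d_2\ge1/2$. The two expected hard violations therefore sum to at least $K/8$, and one of them is at least $K/16$. ∎
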